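# Voting rules as list decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that votes lie at average distance at most $t$ from a ground truth ranking, and are otherwise adversarial. Procaccia, Shah and Zick showed that the best error a single output ranking can guarantee is $2t$, under each of four standard metrics. We determine what a list of $L$ rankings can guarantee, and find that no two of the metrics behave alike. The optimal ratio of output error to input error is $1+\Theta(1/L)$ for the footrule distance and $1+\widetilde\Theta(1/\sqrt L)$ for the Kendall tau distance. For the maximum displacement distance it converges to exactly $2/(2-\ln 2)\approx1.53$. For the Cayley distance it equals $2$ for every $L$.

*Keywords:* Social choice, Ground truth, Adversarial noise, List decoding

## 1. Introduction

Voting is often used to answer questions that have a correct answer. In the tradition of Condorcet [17], one posits a true ranking of the alternatives and a random process that corrupts it, and estimates the true ranking from the votes. The resulting guarantees depend on the assumed process.

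Procaccia, Shah and Zick [14] removed this assumption. In their model, all that is known is that the average distance between the votes and the ground truth is at most $t$, and the voting rule acts as the decoder of a repetition code. They showed that error $2t$ is always achievable. Their main theorem is that $2t$ is optimal for the Kendall tau, footrule, Cayley and maximum displacement distances. In the worst case, then, aggregation doubles the error of the average voter.

The standard response of coding theory to such a factor of two is list decoding [6]. Procaccia et al. name it as their inspiration, but return a single ranking, because a wrong ranking cannot be recognized by inspection. Often, however, the purpose of a vote is to produce a few candidates for an expensive test, such as a laboratory experiment [13]. A short list is then the natural output.

**Our approach.** We keep the noise model of [14] and let the decoder return a list.

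> *Given votes at average distance at most $t$ from the ground truth, we must name $L$ rankings, one of which is certain to be within distance $k$ of the ground truth. What is the smallest ratio $k/t$ that can be guaranteed, whatever the numbers of votes and alternatives?*

A random vote has expected error at most $t$, so one might expect a few sampled votes to suffice. But the list must work for all possible ground truths at once. Any $L$ votes use a negligible share of the error budget of a large profile, and they may all be far from the truth.

**Our results.** We answer the question for all four metrics.

**Table 1.** The optimal ratio of output error to average input error.

| Metric | One ranking [14] | $L$ rankings: lower bound | $L$ rankings: upper bound |
|---|---|---|---|
| Footrule | $2$ | $1+\frac1{576L}$ | $1+\frac4L$ |
| Kendall tau | $2$ | $1+\Omega\big(\frac1{\sqrt L\log^3L}\big)$ | $1+\frac1{\sqrt L}$ |
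| Maximum displacement | $2$ | $\frac2{2-\ln2}$ | $\frac2{2-\ln2}+O(L^{-1/3})$ |
| Cayley | $2$ | $2$ | $2$ |

Thus lists remove the loss from aggregation under two of the metrics, at different rates. They remove a precisely determined part of it under the third, and none of it under the fourth. The first two upper bounds are attained in deterministic polynomial time. The lower bounds apply to decoders that know $t$, have unlimited time, and may list rankings that nobody submitted.

**Related work.** Besides the bounds above, Procaccia et al. [14] give a polynomial-time rule with error $3t$, and note that unrestricted randomization achieves expected error $t$. Benadè et al. [1] study the average error over the possible ground truths in the same model. We know of no earlier trade-off between list size and error in this model.

The closest technical work concerns coresets for the 1-median problem. Carmel and Krauthgamer [4,5] show that a uniform sample of $O(\varepsilon^{-2})$ points is a stable coreset in $\ell_1$, and hence under the Kendall tau and footrule distances. Theorem 1 below is a one-sided, deterministic form of their Hilbert space argument, and we claim little novelty for it. The lower bounds in [5] concern uniform sampling. Ours must handle arbitrary rankings, of which only the nearest counts. Short lists have also been studied as a substitute for randomization in metric distortion [3,7], where the metric is hidden and the objective is social cost.

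Our proofs borrow several ideas. The footrule decoder uses matrix rounding as in Budish et al. [2]. Adding centers until none helps is a device from the coreset literature (see, e.g., [15]). The Kendall tau lower bound uses McGarvey's pairs of rankings [9], a lower bound of approximate Carathéodory type (cf. [10]), and a variant of Maksimenko's observation that products of bits can be realized on a face of the linear ordering polytope [8]. The groups in the Cayley lower bound are simple relatives of Otto's acyclic groups [12]. The hard profile for maximum displacement is generated by reservoir sampling (see [16]).

## 2. Preliminaries

Write $[r]=\{1,\dots,r\}$. Let $\mathcal L(A)$ be the set of rankings of a set $A$ of $m$ alternatives, and let $\sigma(a)$ be the position of $a$ in $\sigma$. We write $[a\succ b]$ for the indicator that the ranking under discussion puts $a$ above $b$. The four metrics are as follows.

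- *Kendall tau:* $d_{KT}(\sigma,\tau)$ is the number of pairs that $\sigma$ and $\tau$ order differently.
- *Footrule:* $d_{FR}(\sigma,\tau)=\sum_a|\sigma(a)-\tau(a)|$.
- *Maximum displacement:* $d_{MD}(\sigma,\tau)=\max_a|\sigma(a)-\tau(a)|$.
- *Cayley:* $d_{CY}(\sigma,\tau)$ is the least number of transpositions that turn $\sigma$ into $\tau$. It equals $m$ minus the number of cycles of $\sigma^{-1}\tau$.

A *profile* $\pi$ is a multiset of $n$ rankings, called votes, and $d(\pi,\tau)$ is the average distance of the votes from $\tau$. Averaging the triangle inequality gives

$$d(\sigma,\tau)\le d(\pi,\sigma)+d(\pi,\tau).\tag{1}$$

An *$L$-lottery* $w$ is a probability distribution on at most $L$ rankings, and $d(w,\tau)$ is the expected distance of its outcome from $\tau$. For a list $S\subseteq\mathcal L(A)$, let $\operatorname{dist}(S,\tau)=\min_{\rho\in S}d(\rho,\tau)$. If $S$ is the support of $w$, then $\operatorname{dist}(S,\tau)\le d(w,\tau)$.

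## 3. Worst-case optimal lists

The possible ground truths form the set $\mathcal B_t(\pi)=\{\tau:d(\pi,\tau)\le t\}$. Define

$$k_L(t,\pi)=\min_{|S|\le L}\ \max_{\tau\in\mathcal B_t(\pi)}\operatorname{dist}(S,\tau),\qquad R_L=\sup\frac{k_L(t,\pi)}t,$$

where the supremum is over all $A$, $\pi$ and $t>0$ with $\mathcal B_t(\pi)\neq\emptyset$. A superscript indicates the metric. By (1), listing any member of $\mathcal B_t(\pi)$ shows that $R_L\le2$. Theorem 5 of [14] gives $R_1=2$ for all four metrics.

**Example 1.** Take the Kendall tau distance, the votes $a\succ b\succ c$ and $c\succ b\succ a$, and $t=3/2$. All six rankings are possible ground truths. Any output may be the reverse of the truth, so $k_1(t,\pi)=3$. Listing the two votes gives $k_2(t,\pi)=1$.

### 3.1. Upper bounds

The Kendall tau and footrule distances are Hamming distances between 0/1 vectors $x_\sigma$. For the former, $x_\sigma$ has one coordinate $[a\succ b]$ for each pair. For the latter, it has one coordinate for each $a\in A$ and $s\in[m]$, indicating whether $\sigma(a)\le s$. Let $p$ be the mean of $x_\sigma$ over the votes, and let $V$ be the mean of $\|x_\sigma-p\|_2^2$. Then

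$$d(\pi,\tau)=\|x_\tau-p\|_1=\|x_\tau-p\|_2^2+V.\tag{2}$$

**Theorem 1.** *For $d\in\{d_{KT},d_{FR}\}$, one can select in polynomial time $L$ votes (with repetition) whose uniform lottery $w$ satisfies $d(w,\tau)\le(1+1/\sqrt L)\,d(\pi,\tau)$ for all $\tau$. Hence $R_L^{KT}\le1+1/\sqrt L$.*

**Proof.** Choose $y_1,\dots,y_L$ in turn among the vectors $x_\sigma-p$ with $\sigma\in\pi$, each time minimizing

$$\Psi_j=L^{-3/2}\Big\|\sum_{i\le j}y_i\Big\|_2^2+L^{-1}\sum_{i\le j}\|y_i\|_2^2 .$$

A random vote would increase this quantity by $(L^{-3/2}+L^{-1})V$ in expectation. Hence $\Psi_L\le(1+L^{-1/2})V$. Let $z=x_\tau-p$ and $\bar y=\frac1L\sum_iy_i$. Since $-2\langle z,\bar y\rangle\le L^{-1/2}\|z\|_2^2+L^{1/2}\|\bar y\|_2^2$, we get

$$d(w,\tau)=\frac1L\sum_i\|z-y_i\|_2^2\le(1+L^{-1/2})\|z\|_2^2+\Psi_L .$$

Now apply (2). □

For $L=1$, this improves the polynomial-time guarantee of [14] from $3t$ to the optimal $2t$ under the Kendall tau distance. Under the footrule distance, a faster rate is possible with rankings from outside the profile.

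**Theorem 2.** *For $d=d_{FR}$, one can compute in polynomial time $L$ rankings whose uniform lottery $w$ satisfies $d(w,\tau)\le(1+4/L)\,d(\pi,\tau)$ for all $\tau$. Hence $R_L^{FR}\le1+4/L$.*

**Proof.** Consider the polytope of nonnegative matrices $(N_{ai})_{a\in A,\,i\in[m]}$ whose row and column sums are all $L$, and which satisfy

$$\lfloor Lp_{a,s}\rfloor\le\sum_{i\le s}N_{ai}\le\lceil Lp_{a,s}\rceil\quad\text{for all }a,s.$$

It contains $L$ times the average permutation matrix of the votes. The constrained sums are over two laminar families, the row prefixes and the columns. The system is therefore totally unimodular, and its vertices are integral (see [2]).

Put $\hat p_{a,s}=\frac1L\sum_{i\le s}N_{ai}$, and let $b$ be a 0/1 vector nearest to $p$. The function $\|\hat p-b\|_1$ is affine on the polytope, so linear programming finds an integral $N$ with $\|\hat p-b\|_1\le\|p-b\|_1$. By König's theorem, $N$ is a sum of $L$ permutation matrices. These are our rankings, and $d(w,\tau)=\|\hat p-x_\tau\|_1$.

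Suppose $x_\tau$ and $b$ differ in $h$ coordinates. Each of them contributes at least $1/2$ to $\|p-x_\tau\|_1$, so $h\le2d(\pi,\tau)$. Since $\|\hat p-p\|_\infty\le1/L$,

$$\|\hat p-x_\tau\|_1-\|p-x_\tau\|_1\le\|\hat p-b\|_1-\|p-b\|_1+\frac{2h}L\le\frac4L\,d(\pi,\tau).\qquad\square$$

For maximum displacement we cluster the votes. For each cluster we then build rankings that cannot be far from the truth unless many votes in the cluster are too.

**Lemma 1.** *Let $d=d_{MD}$, let $0\le s<r$ be integers, and let $W$ be a profile whose votes are all within distance $r$ of a ranking $\kappa$. There is a ranking $\rho=\rho_{W,s}$ such that, for every $\tau$,*

$$\Pr_{\sigma\in W}\big[d(\sigma,\tau)\ge d(\rho,\tau)-s\big]\ \ge\ \gamma_s:=\frac{s+1/2}{s+1/2+r}.$$

**Proof.** Let $J_a$ be the set of positions $i\in[m]$ with $\Pr[\sigma(a)\le i+s]\ge\gamma_s$ and $\Pr[\sigma(a)\ge i-s]\ge\gamma_s$. This set is an interval. It contains a median of $\sigma(a)$, because $\gamma_s<1/2$. It suffices to find a ranking with $\rho(a)\in J_a$ for all $a$: the claim then follows by considering an alternative that attains $d(\rho,\tau)$.

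Suppose there is no such ranking. By Hall's theorem for intervals, there are an interval $[u,v]\subseteq[m]$ and a set $N$ of at least $v-u+2$ alternatives with $J_a\subseteq[u,v]$ for all $a\in N$. If $u>1$, call $\{i\in[m]:i\le u-1+s\}$ a *tail*. If $v<m$, call $\{i\in[m]:i\ge v+1-s\}$ a tail. Since $|N|\le m$, the number $c$ of tails is $1$ or $2$.

For $a\in N$, neither $u-1$ nor $v+1$ is in $J_a$. So $\sigma(a)$ lies in any given tail with probability less than $\gamma_s<1/2$. The set $I$ of positions outside the tails is therefore nonempty, the tails are disjoint, and $|I|=v-u+1-cs$.

For $a\in A$, let $n_a$ be the number of tails within distance $r$ of $\kappa(a)$. Votes can place $a$ in no other tail. Let $e$ be the number of alternatives outside $N$ with $n_a=0$. These always occupy positions in $I$, so every vote puts at least

$$z:=|N|-|I|+e\ge cs+1$$

members of $N$ in the tails. Consequently $z<\gamma_s\sum_{a\in N}n_a$.

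On the other hand, $\sum_{a\in A}n_a\le m-|I|+cr$ and $\sum_{a\notin N}n_a\ge m-|N|-e$. Subtracting gives $\sum_{a\in N}n_a\le z+cr$. Thus

$$\gamma_s>\frac z{z+cr}\ge\frac{s+1/c}{s+1/c+r}\ge\gamma_s,$$

a contradiction. □

**Theorem 3.** *If $J$ is a positive integer and $L\ge5J^3$, then $R_L^{MD}\le\frac2{2-\ln2}\big(1+\frac3J\big)$.*

**Proof.** Fix $\pi$ and $t$. Start with a set $C$ of *centers* consisting of one member of $\mathcal B_t(\pi)$. While adding some ranking to $C$ lowers $\mathbb E_{\sigma\in\pi}\operatorname{dist}(C,\sigma)$ by more than $t/J$, add it. At the end $|C|\le J$, and every $\tau$ satisfies

$$\mathbb E_{\sigma\in\pi}\max\{\operatorname{dist}(C,\sigma),d(\sigma,\tau)\}\le d(\pi,\tau)+t/J.\tag{3}$$

Let $g=\lceil t/J\rceil$. The *radius* of a vote is $\operatorname{dist}(C,\sigma)$ rounded up to a multiple of $g$. Rounding adds at most $g-1<t/J$. Partition the votes into classes by nearest center and radius.

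The list $S$ consists of $C$ and the rankings $\rho_{W,s}$, for every class $W$ of radius $r\le2t$ and every $0\le s<r$ with $g\mid s+1$. Thus $|S|\le J+J\cdot2J\cdot2J\le5J^3$.

Let $\tau\in\mathcal B_t(\pi)$ and $k=\operatorname{dist}(S,\tau)$. By (1), $k\le2t$. Fix a class $W$ of radius $r$, and for a random $\sigma\in W$ put $Y=\max\{r,d(\sigma,\tau)\}+g-1$. We claim that

$$\mathbb EY\ge\big(1-\tfrac{\ln2}2\big)k.\tag{4}$$

This is clear if $r\ge k$, so let $r<k$. The center of $W$ is on the list, so $d(\sigma,\tau)\ge k-r$. This settles the case $r=0$. In general it gives $Y\ge k-b$, where $b=\min\{r,k-r\}$.

For an integer $0\le s<r$, take $s'\in[s,s+g-1]$ with $g\mid s'+1$. Then $s'<r$, and Lemma 1 for $\rho_{W,s'}$ gives $\Pr[Y\ge k-s]\ge\gamma_{s'}\ge\gamma_s$. By concavity of $x/(x+r)$,

$$\mathbb EY\ge k-b+\sum_{s=0}^{b-1}\gamma_s\ge k-b+\int_0^b\frac{x\,dx}{x+r}=k-r\ln\Big(1+\frac br\Big).$$

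The subtracted term is $r\ln2$ for $r\le k/2$. For $r\ge k/2$ it is $r\ln(k/r)$, which is decreasing in $r$ on this range. It is therefore at most $(k/2)\ln2$, which proves (4).

Averaging (4) over the classes and using (3), we obtain

$$\big(1-\tfrac{\ln2}2\big)\operatorname{dist}(S,\tau)\le d(\pi,\tau)+3t/J.\tag{5}$$

The theorem follows because $d(\pi,\tau)\le t$. □

### 3.2. Lower bounds

Our main result shows that the preceding bounds are essentially optimal, and that no bound below $2$ holds for the Cayley distance.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $L\ge2$:*

1. $R_L^{KT}\ge1+c/(\sqrt L\log^3L)$;
2. $R_L^{FR}\ge1+1/(576L)$;
3. $R_L^{CY}=2$;
4. $R_L^{MD}\ge2/(2-\ln2)$.

For the first two parts, we show that it is enough to defeat lotteries. Let $\pi_0$ be a profile over a set $B$. Let $\mathcal T\subseteq\mathcal L(B)$ contain its votes and have diameter at most $D$, a positive integer.

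Given $K$ and $P$, let $A$ consist of $K$ copies of $B$ and $2P$ dummy alternatives. Let $\langle\tau_1,\dots,\tau_K\rangle$ be the ranking that lists the copies one after another, orders the $j$th by $\tau_j$, and ends with the dummies in a fixed order. Write $\mathcal T^K$ for the set of these rankings with all $\tau_j\in\mathcal T$. The profile $\pi$ has one vote $\langle\sigma,\dots,\sigma\rangle$ for each $\sigma\in\pi_0$.

**Lemma 2.** *Let $d\in\{d_{KT},d_{FR}\}$ and $0<\varepsilon<1$. Suppose that for all $K,P$ and every $L$-lottery $w$ on $\mathcal L(A)$, some $\tau\in\mathcal T^K$ has $d(w,\tau)-d(\pi,\tau)\ge\varepsilon KD$. Then $R_L\ge1+\varepsilon$.*

**Proof.** Put $t=KD$ and $P=(4L+1)t$. Then $\mathcal T^K\subseteq\mathcal B_t(\pi)$. Fix a vote $\sigma^0$ and a list $S$ of size at most $L$. By (1), a ranking farther than $4t$ from $\sigma^0$ is farther than $2t$ from every possible ground truth, so replacing it by $\sigma^0$ can only improve the list. Assume, then, that every member of $S$ is within $4t$ of $\sigma^0$.

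Let $u(\rho,\tau)=d(\rho,\tau)-d(\pi,\tau)$. By the minimax theorem, there is a random $\tau\in\mathcal T^K$ with $\mathbb E\,u(\rho,\tau)\ge\varepsilon t$ for every $\rho\in S$.

For fixed $\rho$, the function $u$ is a constant plus $K$ terms. The $j$th term depends only on $\tau_j$ and varies by at most $2D$. We may therefore make the $\tau_j$ independent without changing any expectation, and then $u$ has variance at most $KD^2$. Chebyshev's inequality and a union bound give one $\tau\in\mathcal T^K$ with

$$u(\rho,\tau)\ge\varepsilon t-D\sqrt{2KL}\quad\text{for all }\rho\in S.$$

It remains to spend the unused error budget. Split the dummies into $P$ adjacent pairs. Call a pair *clean* if every member of $S$ agrees with $\sigma^0$ on its order (for $d_{KT}$), or on both of its positions (for $d_{FR}$). At least $P-4Lt=t$ pairs are clean.

Swapping a clean pair in $\tau$ adds the same amount, $1$ or $2$, to its distance from every vote and every member of $S$. It thus leaves $u$ unchanged. Swap clean pairs until $t-2\le d(\pi,\tau)\le t$. Then

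$$\operatorname{dist}(S,\tau)\ge(1+\varepsilon)t-D\sqrt{2KL}-2.$$

Let $K\to\infty$. □

We also need a fact about majority functions. For odd $q$ and $\theta,v\in\{\pm1\}^q$, let $f_\theta(v)=\operatorname{sgn}\langle v,\theta\rangle$. We write $\|f\|$ for the mean of $|f|$ over the domain of $f$.

**Lemma 3.** *For $L\ge2$ there are an odd $q=O(\log L)$, a number $\eta=\Omega(1/(\sqrt L\log L))$, and a rational convex combination $g$ of the $f_\theta$, such that $\|g-f\|\ge\eta$ for every convex combination $f$ of at most $L$ of the $f_\theta$.*

**Proof.** Let $h\ge4$ be the least integer for which $N=4^h$ satisfies $(2N(LN+1))^L<2^N$. Then $N=O(L\log L)$. Put $q=2h+1$ and $\eta=1/(4\sqrt{Nq})$.

All the functions involved are odd, so we identify them with their restrictions to $v_q=1$. These are vectors in $\mathbb R^N$, and $\|f\|=\|f\|_1/N$. Since $f_{-\theta}=-f_\theta$, the convex hull of the $f_\theta$ is the image of the unit $\ell_1$ ball under the matrix $F=(f_\theta(v))_{v_q=\theta_q=1}$.

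The Fourier coefficients of majority on $2h+1$ bits vanish on sets of even size. On sets of size $2j+1$ they equal $(-1)^j4^{-h}\binom{2h}h\binom hj/\binom{2h}{2j}$ [11, Theorem 5.19]. Now $F$ is a convolution matrix on $\{\pm1\}^{2h}$. Its eigenvalue at $U\subseteq[2h]$ is $N$ times the sum of the coefficients at $U$ and $U\cup\{q\}$. So each eigenvalue $\lambda$ satisfies, for some $0\le j\le h$,

$$\lambda^2=\frac{\binom{2h}h^2\binom hj^2}{\binom{2h}{2j}^2}=\binom{2j}j\binom{2h-2j}{h-j}\frac{\binom{2h}h}{\binom{2h}{2j}}\ge\frac{4^h}{\sqrt{(4j+1)(4h-4j+1)}}\ge\frac Nq .$$

Here we used $\binom{2j}j\ge4^j/\sqrt{4j+1}$. Hence $|\det F|\ge(N/q)^{N/2}$.

Rounding the weights of an $L$-term combination down to multiples of $1/(LN)$ moves it by at most $1$ in $\ell_1$. There are fewer than $2^N$ rounded combinations. If every point of the hull were within $\eta$ of an $L$-term combination, fewer than $2^N$ balls of $\ell_1$ radius $N\eta+1$ would cover the hull. Comparing volumes would give

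$$\sqrt{N/q}<2(N\eta+1)=\tfrac12\sqrt{N/q}+2,$$

which is false for $h\ge4$. So some point of the hull is at distance more than $\eta$ from the compact set of $L$-term combinations. A nearby point with rational weights serves as $g$. □

**Proof of Theorem 4.** We treat the metrics in turn.

**The Kendall tau distance:** We build a profile that encodes the function $g$ of Lemma 3. We then show that a good lottery must consist mostly of rankings that nearly encode single majority functions.

*The profile.* Let $B$ consist of five groups $X,Y,Z_1,Z_2,Z_3$, each of size $M=q2^q$. Give each $x\in X$ a label $v(x)\in\{\pm1\}^q$. Give each $y\in Y$ a label $e(y)$ among the $2q$ signed standard basis vectors of $\mathbb R^q$. In each group, use all labels equally often.

For $\theta\in\{\pm1\}^q$, split $X$ and $Y$ into $X^\pm$ and $Y^\pm$ by the sign of the inner product of the label with $\theta$. Let $\sigma_\theta$ be a ranking of the form

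$$X^-\succ Z_1\succ Y^+\succ Z_2\succ X^+\succ Z_3\succ Y^-.$$

The profile $\pi_0$ contains $\sigma_\theta$ with frequency equal to the weight of $f_\theta$ in $g$. Fix an $L$-lottery $w$ on $\mathcal L(B)$, and define $\beta$ by

$$\beta M^2=\max_{\tau\in\mathcal L(B)}\big(d(w,\tau)-d(\pi_0,\tau)\big).$$

*The lottery must match the profile on rectangles.* For disjoint $U,U'\subseteq B$, let $c_{U,U'}(\rho)=M^{-2}\sum_{a\in U,\,b\in U'}[a\succ b]$. Let $U''$ contain the remaining alternatives. Take $\tau$ of the form $U'\succ U\succ U''$, and $\tau'$ of the form $U''\succ U'\succ U$ with the order inside each set reversed.

Then $d(\rho,\tau)+d(\rho,\tau')$ is a constant plus $2M^2c_{U,U'}(\rho)$. Since $c_{U,U'}+c_{U',U}$ is also constant,

$$\big|\mathbb E_w\,c_{U,U'}-\mathbb E_{\pi_0}\,c_{U,U'}\big|\le\beta.\tag{6}$$

*A score that recognizes the votes.* Draw $x,y,z_1,z_2,z_3$ independently and uniformly from the five groups. For a ranking $\rho$, let

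$$\begin{aligned}\Phi={}&\big([z_1\succ x]-[z_2\succ x]+[z_2\succ z_1]\big)+\big([y\succ z_3]-[y\succ z_2]+[z_3\succ z_2]\big)\\&+[z_2\succ z_1]+[z_3\succ z_2]+[z_3\succ x]+[y\succ z_1].\end{aligned}$$

By transitivity, both parenthesized terms are nonnegative. So $\Phi$ is a nonnegative integer. It vanishes exactly when the following all hold:

- $z_1\succ z_2\succ z_3$;
- $x$ is above $z_1$, or between $z_2$ and $z_3$;
- $y$ is between $z_1$ and $z_2$, or below $z_3$.

In that case $[y\succ x]=[z_1\succ x][y\succ z_3]$. Hence, in every case,

$$\big|[y\succ x]-[z_1\succ x][y\succ z_3]\big|\le\Phi.\tag{7}$$

Define

$$H(\rho)=\mathbb E\big[\langle v(x),e(y)\rangle[y\succ x]-\Phi\big],\qquad \xi_\rho(x)=\Pr_{z_1}[z_1\succ x],\qquad\mu=\mathbb E_x[\xi_\rho(x)v(x)].$$

Let $\theta=\theta(\rho)\in\{\pm1\}^q$ be a sign vector of $\mu$. Since $|\langle v(x),e(y)\rangle|=1$, inequality (7) gives

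$$H(\rho)\le\mathbb E_y\Big[\Pr_{z_3}[y\succ z_3]\,\langle\mu,e(y)\rangle\Big]\le\frac{\|\mu\|_1}{2q}=\frac1{2q}\,\mathbb E_x\big[\xi_\rho(x)\langle v(x),\theta\rangle\big].$$

Put $H^*=\frac1{2q}\mathbb E_v\max\{\langle v,\theta\rangle,0\}$, which does not depend on $\theta$. We have $\xi_{\sigma_\theta}(x)=(1+f_\theta(v(x)))/2$, and $|\langle v,\theta\rangle|\ge1$ because $q$ is odd. Therefore

$$H(\rho)\le H^*-\frac1{2q}\big\|\xi_\rho-\xi_{\sigma_{\theta(\rho)}}\big\|.\tag{8}$$

For a vote $\sigma_\theta$, we have $\Phi=0$ and $\mathbb E_y[\mathbf 1_{y\in Y^+}e(y)]=\theta/(2q)$. So $H(\sigma_\theta)=H^*$.

*Conclusion.* The function $H$ is a signed sum of $4q+10$ functions $c_{U,U'}$: two for each label of $Y$, and ten from $\Phi$. By (6) and (8),

$$\mathbb E_{\rho\sim w}\big\|\xi_\rho-\xi_{\sigma_{\theta(\rho)}}\big\|\le2q(4q+10)\beta.$$

Also $\|\mathbb E_w\xi_\rho-\mathbb E_{\pi_0}\xi_\sigma\|\le2\beta$. This follows from (6) with $U=Z_1$, taking for $U'$ the parts of $X$ where the difference is positive and negative.

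Together these give $\|g-\mathbb E_wf_{\theta(\rho)}\|\le(16q^2+40q+4)\beta$. By Lemma 3,

$$\beta\ge\beta_0:=\frac{\eta}{16q^2+40q+4}=\Omega\Big(\frac1{\sqrt L\log^3L}\Big).$$

Finally, take $\mathcal T=\mathcal L(B)$ and $D=13M^2$. An $L$-lottery on $\mathcal L(A)$ induces an $L$-lottery on each copy of $B$. Its distance from $\langle\tau_1,\dots,\tau_K\rangle$ is at least the sum of the induced distances, and for $\pi$ equality holds. So Lemma 2 applies with $\varepsilon=\beta_0/13$.

**The footrule distance:** Here the votes move a single alternative to a uniformly distributed position.

*The profile.* Let $M=64L$ and $B=\{b_0,\dots,b_M\}$, with positions numbered $0,\dots,M$. For $\psi\subseteq[M]$, define $\tau_\psi$ as follows. Cut the sequence $b_0,\dots,b_M$ just before each $b_i$ with $i\in[M]\setminus\psi$, and move the first element of each piece to the end of that piece.

Thus $b_i$ moves up one place exactly when $i\in\psi$, and the other alternatives move down by $|\psi|$ places in total. The set $\mathcal T$ of all $\tau_\psi$ has diameter at most $D=4M$.

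Let $\sigma_x=\tau_{[x]}$, which moves $b_0$ to position $x$. Let $\pi_0=\{\sigma_1,\dots,\sigma_M\}$. Summing displacements gives

$$d(\sigma_x,\sigma_y)=2|x-y|,\qquad d(\sigma_x,\tau_\psi)=2|\psi|+2\big|[x]\setminus\psi\big|\quad\text{if }1\notin\psi.\tag{9}$$

Fix $K$, $P$ and an $L$-lottery $w$ on $\mathcal L(A)$. Let $\Delta=\max_{\tau\in\mathcal T^K}(d(w,\tau)-d(\pi,\tau))$.

*Reduction to structured rankings.* Let $\alpha=\langle\sigma_0,\dots,\sigma_0\rangle$ and $\omega=\langle\sigma_M,\dots,\sigma_M\rangle$. Let $I_a$ be the interval with endpoints $\alpha(a)$ and $\omega(a)$. For a ranking $\rho$, let $\bar\rho(a)$ be the point of $I_a$ nearest to $\rho(a)$. Then

$$\delta(\rho):=d(\rho,\alpha)+d(\rho,\omega)-d(\alpha,\omega)=2\|\rho-\bar\rho\|_1.$$

Every vote has $\delta=0$, so $\mathbb E_w\delta\le2\Delta$.

Let $\rho'=\langle\sigma_{x_1},\dots,\sigma_{x_K}\rangle$ agree with $\bar\rho$ on every copy of $b_0$. We claim that $d(\rho,\rho')\le\delta(\rho)$. For $f:A\to\mathbb Z$, put $N_f(s)=|\{a:f(a)<s\}|$. Both $\rho$ and $\rho'$ are rankings, so $N_\rho=N_{\rho'}$, and hence

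$$\sum_s|N_{\rho'}(s)-N_{\bar\rho}(s)|\le\|\rho-\bar\rho\|_1.$$

Let $s$ be position $i\ge1$ of some copy. The only intervals $I_a$ that contain both $s-1$ and $s$ belong to $b_0$ and $b_i$ of that copy. The maps $\rho'$ and $\bar\rho$ respect all the intervals and agree on $b_0$. So the term at $s$ equals $|\rho'(b_i)-\bar\rho(b_i)|$. It follows that $\|\rho'-\bar\rho\|_1\le\|\rho-\bar\rho\|_1$, which proves the claim.

The image $w'$ of $w$ under $\rho\mapsto\rho'$ therefore satisfies

$$d(w',\tau)-d(\pi,\tau)\le3\Delta\quad\text{for all }\tau\in\mathcal T^K.\tag{10}$$

*Conclusion.* The left side of (10) is a sum over copies. In a given copy, $w'$ uses $\sigma_x$ for at most $L$ values of $x$. For $i\in[M]$, let $g(i)=\Pr_{w'}[x\ge i]-\Pr_{\pi_0}[x\ge i]$. Let $G^+$ and $G^-$ be the sums of the positive and negative parts of $g$.

Split $[M]$ into $2L$ intervals of length $32$. On at least $L$ of them $\Pr_{w'}[x\ge i]$ is constant. In each such interval, sixteen disjoint pairs satisfy $|g(i)|+|g(i+16)|\ge16/M$. Hence $G^++G^-\ge256L/M=4$.

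By (9), the choice $\sigma_M$ for this copy contributes $2(G^--G^+)$ to (10). The choice $\tau_\psi$ with $\psi=\{i\ge2:g(i)<0\}$ contributes at least $2G^+-2$. Averaging with weights $1/3$ and $2/3$ shows that one of them contributes at least $\frac23(G^++G^-)-\frac43\ge\frac43$.

Thus $\Delta\ge4K/9=KD/(576L)$, and Lemma 2 applies.

**The Cayley distance:** View a ranking as a perfect matching between alternatives and positions. Then $d(\rho,\tau)$ is $m$ minus the number of alternating cycles in $\rho\cup\tau$, where a shared edge counts as a cycle. We construct a ground truth that forms only 4-cycles with almost every vote, but few cycles with any ranking on the list.

**Lemma 4.** *For all $n,\ell\ge1$ there is a finite group $G$, generated by involutions $g_1,\dots,g_n$, with the following properties. Write $G_T=\langle g_i:i\in T\rangle$.*

*(a) Some homomorphism $G\to\mathbb Z_2$ sends every $g_i$ to $1$. We call elements even or odd accordingly.*

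*(b) Each $h\in G$ has a support $\operatorname{supp}(h)\subseteq[n]$ such that $h\in G_T$ if and only if $\operatorname{supp}(h)\subseteq T$.*

*(c) If $1\le j\le\ell$, the elements $h_1,\dots,h_j$ are odd, and consecutive ones have disjoint supports, then $h_1\cdots h_j\ne1$.*

**Proof.** Consider all sequences $(T_1,\dots,T_\ell)$ of subsets of $[n]$ in which consecutive sets are disjoint. Take the product of one copy of the symmetric group on $\{0,\dots,\ell\}$ for each sequence, acting on the right. In coordinate $(T_1,\dots,T_\ell)$, let $g_i$ be the product of the disjoint transpositions $(j-1\ \ j)$ over all $j$ with $i\in T_j$. Let $G$ be the subgroup generated by the $g_i$.

The coordinate $([n],\emptyset,\dots,\emptyset)$ gives (a).

For (b), let $r_T$ be the homomorphism that replaces coordinate $(T_j)_j$ by coordinate $(T_j\cap T)_j$. It fixes $g_i$ for $i\in T$ and sends the other generators to $1$. So $G_T=\{h\in G:r_Th=h\}$. Since $r_Tr_{T'}=r_{T\cap T'}$, we get $G_T\cap G_{T'}=G_{T\cap T'}$, which implies (b).

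For (c), use the coordinate with $T_i=\operatorname{supp}(h_i)$ for $i\le j$, and $T_i=\emptyset$ afterwards. There, $h_i$ is a product of an odd number of generators that each swap $i-1$ and $i$. So $h_1\cdots h_j$ sends $0$ to $j$. □

*The profile.* Fix $\ell\ge6$ and put $\delta=1/(L\ell)$. Let $b=b_{2\ell}$, where $b_0=\ell$ and $b_{j+1}=2b_j+b_j^3$. Choose an integer $s$ with $b(1-1/\ell)^s\le\delta$, and then a multiple $n$ of $\ell$ with $n/\ell\ge L(bs)^2/\delta$. Take $G$ from Lemma 4. Let $K$ be even and sufficiently large in terms of these parameters.

Let $V$ consist of $K$ disjoint copies of $G$, on which $G$ acts by right multiplication. For points $y,z$ in the same copy, $y^{-1}z$ is an element of $G$. The $m=|V|/2$ even points are the alternatives, and the odd points are the positions. We regard a ranking as a parity-reversing involution of $V$. The votes are $\sigma_i(z)=zg_i$ for $i\in[n]$.

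*The ground truths.* Given a nonempty $T\subseteq[n]$, call the orbits of $G_T$ *cells*. Pair up the cells uniformly at random. On each pair $\{C,C'\}$, let $\tau$ be a uniformly random parity-reversing bijection $C\to C'$ that commutes with $G_T$, together with its inverse. Such a bijection is determined by the image of one point, which can be any point of $C'$ of the opposite parity.

For $i\in T$, the graph $\sigma_i\cup\tau$ consists of the 4-cycles $z,\ zg_i,\ \tau(z)g_i,\ \tau(z)$. So $d(\sigma_i,\tau)=m/2$. Whenever $|T|\ge(1-2/\ell)n$, it follows that

$$d(\pi,\tau)\le t:=m/2+m/\ell.\tag{11}$$

*Short cycles contain bad edges.* Fix a ranking $\rho$. The *excursion* from a point $z$ is the sequence $z_1=\rho(z)$, $z_{j+1}=\rho(\tau(z_j))$. It stops as soon as $z_j$ lies in the cell of $z$ or of $\tau(z)$, and at $j=\ell$ at the latest.

If it ends in the cell of $\tau(z)$, it *crosses*. If it ends in the cell of $z$, it *returns*, with the odd *label* $z^{-1}z_j\in G_T$. An edge $\{z,\tau(z)\}$ is *bad* if the excursion from one of its ends crosses, or if both excursions return and their labels have intersecting supports.

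We claim that every cycle of $\rho\cup\tau$ with at most $\ell$ edges of $\tau$ contains a bad edge. Take a pair of cells $\{C,C'\}$ that the cycle meets. The cycle's $\tau$-edges between $C$ and $C'$ cut it into $j\le\ell$ excursions. Suppose none of these edges is bad. Then all the excursions return, with labels $h_1,\dots,h_j$ in order of traversal.

Since $\tau$ commutes with $G_T$ and the cycle closes, $h_1\cdots h_j=1$. The two excursions at the edge following the $i$th have labels $h_i^{-1}$ and $h_{i+1}$. So $h_i$ and $h_{i+1}$ have disjoint supports, contradicting Lemma 4(c). This proves the claim.

There are at most $m/\ell$ longer cycles, so

$$d(\rho,\tau)\ge m-m/\ell-\#\{\text{bad edges}\}.\tag{12}$$

*The choice of $T$.* We first describe, without reference to $T$, a small set of points that an excursion might visit. For a sequence $U=(u_0,\dots,u_{\ell-1})$ of points, let $W_0$ be the set of its entries, and let

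$$W_{j+1}=W_j\cup\rho(W_j)\cup\{x(y^{-1}z):x,y,z\in W_j,\ y\text{ and }z\text{ in the same copy}\}.$$

Put $W(U)=W_{2\ell}$, so that $|W(U)|\le b$. Let $\Lambda(U)$ be the set of elements $u_0^{-1}z$ with $z\in W(U)$ in the copy of $u_0$. Let $J(U)$ be the union of those supports of members of $\Lambda(U)$ that have size at most $s$. Thus $|J(U)|\le bs$.

Let $U$ consist of uniform even points and $U'$ of uniform odd points, all independent. Call $i\in[n]$ *heavy for $\rho$* if $\Pr[i\in J(U')]>\delta/(bs)$. At most $(bs)^2/\delta$ indices are heavy for $\rho$.

Given a list $S$ of at most $L$ rankings, form $T$ from $[n]$ by deleting all indices that are heavy for some member of $S$, and also a uniformly random subset of $[n]$ of size $n/\ell$. Then (11) always holds.

*Bad edges are rare.* Fix $\rho\in S$. We show that the edge at a uniformly random even point is bad with probability at most $4\delta$.

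Draw $T$, $U$ and $U'$ independently, and take $u_0$ as the point. Reveal $\tau$ only where it is needed: first at $u_0$, then along the excursion from $u_0$, and then along the excursion from $\tau(u_0)$. When $\tau(x)$ is needed, there are two cases.

- If an edge $\{y,\tau(y)\}$ with $y$ in the cell of $x$ is already known, then $\tau(x)=\tau(y)(y^{-1}x)$.
- Otherwise, $\tau(x)$ is uniform among the points of opposite parity in the other unrevealed cells. We propose $u_0'$ for $\tau(u_0)$, the next unused entry of $U$ during the first excursion, and the next unused entry of $U'$ during the second. If the proposal lies in a forbidden cell, we declare *failure* and resample from the correct distribution.

This generates $\tau$ with the correct law. There are at most $2\ell$ proposals, at most $4\ell$ forbidden cells, and at least $K$ cells. So failure has probability at most $8\ell^2/K$.

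We also declare failure if $W(U)$ and $W(U')$ meet a common copy of $G$. The edges of $\rho$ define a graph of degree at most $|G|$ on the copies. Every copy that meets $W(U)$ is within distance $2\ell$ in this graph of a copy containing an entry of $U$, and likewise for $U'$. So this event has probability $O(1/K)$, with a constant depending only on $\ell$ and $|G|$. For large $K$, the total probability of failure is at most $\delta$.

Suppose there is no failure. By induction, the first excursion has $z_j\in W_{2j-1}$, and $\tau(z_j)\in W_{2j}$ if it continues. So it stays in $W(U)$. Likewise, the second stays in $W(U')$, since a point of $W(U')$ cannot lie in a cell revealed during the first. Hence neither excursion crosses. If both return, their labels lie in $\Lambda(U)\cap G_T$ and $\Lambda(U')\cap G_T$.

A fixed set of more than $s$ indices is contained in $T$ with probability at most $(1-1/\ell)^s\le\delta/b$. Since $T$ is independent of $U$ and $U'$, with probability at least $1-2\delta$ all members of $(\Lambda(U)\cup\Lambda(U'))\cap G_T$ have supports of size at most $s$.

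In that case, the edge can be bad only if $J(U)\cap J(U')$ contains an index that is not heavy for $\rho$. Since $U$ and $U'$ are independent, this has probability at most $bs\cdot\delta/(bs)=\delta$. The total is at most $4\delta$, as claimed.

*Conclusion.* The expected number of bad edges, summed over $\rho\in S$, is at most $4\delta Lm=4m/\ell$. By (11) and (12), some $\tau\in\mathcal B_t(\pi)$ has $\operatorname{dist}(S,\tau)\ge m-5m/\ell$. Neither $\pi$ nor $t$ depends on $S$, so

$$R_L^{CY}\ge\frac{1-5/\ell}{1/2+1/\ell}.$$

Let $\ell\to\infty$, and recall that $R_L\le2$.

**The maximum displacement distance:** We defeat each member of the list in a separate block of alternatives. The same voters will bear the cost in all of these blocks.

*One block.* Fix a positive integer $r$. Generate a ranking $\sigma$ of $[2r]$ using a reservoir that initially holds $1,\dots,r$. For $s=1,\dots,r$, give position $s$ to alternative $r+s$ with probability $s/(r+s)$. Otherwise, give it to a uniformly random member of the reservoir, and put $r+s$ in that member's place. At the end, rank the reservoir in increasing order in positions $r+1,\dots,2r$.

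Every outcome satisfies $|\sigma(a)-a|\le r$ for all $a$. By induction, after step $s$ each $a\le r+s$ is in the reservoir with probability $r/(r+s)$. Hence

$$\Pr[\sigma(a)\le s]\le\frac s{r+s}\qquad\text{for all }a\in[2r],\ s\in[r].\tag{13}$$

The probabilities are rational, so $\sigma$ is uniform on a multiset $\Omega$ of some size $Q$. For each $a$, enumerate $\Omega$ as $\sigma_1^a,\dots,\sigma_Q^a$ in nondecreasing order of the position of $a$.

Let $\tau_a$ be the identity ranking with $a$ moved to the last position. Then $d(\sigma,\tau_a)\le\max\{r+1,\,2r-\sigma(a)\}$ for $\sigma\in\Omega$. By (13), if $\sigma_u^a(a)\le s\le r$, then $u/Q\le s/(r+s)$. So, for every $a$,

$$d(\sigma_u^a,\tau_a)\le y(u):=r+1+\Big|\Big\{s\in[r]:\frac uQ\le\frac s{r+s}\Big\}\Big|.\tag{14}$$

The mean of $y$ over $[Q]$ is at most $r+1+\sum_{s=1}^r\frac s{r+s}\le(2-\ln2)r+\frac32$.

*The profile.* Let $n$ be sufficiently large in terms of $r$ and $L$. Create one block of $2r$ alternatives for each $(j,\omega)\in[L]\times\Omega^n$. All $n$ votes list the blocks in the same order, and vote $i$ orders block $(j,\omega)$ by $\omega_i$. The ground truth will also list the blocks in this order. Put $t=(2-\ln2)r+3$.

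*The ground truth.* Let the list be $\rho_1,\dots,\rho_L$. Suppose block $(j,\omega)$ begins at position $p$. Then $\rho_j$ gives a position at most $p$ to some alternative from this block or a later one. In the first case, call that alternative $a(j,\omega)\in[2r]$. Otherwise, set $a(j,\omega)=1$. In both cases, a ground truth that orders this block by $\tau_{a(j,\omega)}$ is at distance at least $2r-1$ from $\rho_j$.

Let $a_j$ be a most frequent value of $a(j,\cdot)$. For $u\in[Q]^n$, write $\omega^j(u)=(\sigma_{u_1}^{a_j},\dots,\sigma_{u_n}^{a_j})$. The set

$$E_j=\{u\in[Q]^n:a(j,\omega^j(u))=a_j\}$$

has density at least $1/(2r)$.

For uniform $u$, the Hamming distance from $u$ to $E_j$ has variance at most $n$, by the Efron–Stein inequality. It is zero with probability at least $1/(2r)$, so its mean is at most $\sqrt{2rn}$. By Markov's inequality and the law of large numbers, for large $n$ there is a single $u$ with both of the following properties:

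- for every $j$, it is within Hamming distance $n/(2rL)$ of some $u^j\in E_j$;
- $\frac1n\sum_iy(u_i)\le(2-\ln2)r+2$.

Let $\tau$ order block $(j,\omega^j(u^j))$ by $\tau_{a_j}$ for each $j$, and all other blocks by the identity. Then $d(\rho_j,\tau)\ge2r-1$ for every $j$.

*Conclusion.* All but at most $n/(2r)$ voters $i$ have $u_i^j=u_i$ for every $j$. By (14), such a vote is within $y(u_i)$ of $\tau$. Every other vote is within $2r$ of $\tau$. Hence $d(\pi,\tau)\le t$, and

$$R_L^{MD}\ge\frac{2r-1}{(2-\ln2)r+3}.$$

Letting $r\to\infty$ completes the proof of Theorem 4. □

## 4. Lists for unknown average error

The lower bounds hold for a decoder that is told $t$. The upper bounds can be met without this information.

**Theorem 5.** *For each of the four metrics, there is a list $S$ of at most $L$ rankings, depending only on $\pi$ and $L$, such that $\operatorname{dist}(S,\tau)\le c_L\,d(\pi,\tau)$ for all $\tau$. Here $c_L$ is the upper bound in Table 1.*

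**Proof.** Theorems 1 and 2 cover $d_{KT}$ and $d_{FR}$. For the other two metrics, let $\kappa$ minimize $d(\pi,\cdot)$, with value $t_0$. By (1), $d(\kappa,\tau)\le t_0+d(\pi,\tau)\le2d(\pi,\tau)$. This covers $d_{CY}$.

For $d_{MD}$, the ranking $\kappa$ achieves ratio $3/2<2/(2-\ln2)$ whenever $d(\pi,\tau)\ge2t_0$. If $t_0>0$, run the construction of Theorem 3 with $t=2t_0$ and initial center $\kappa$. For the remaining $\tau$, inequality (5) gives ratio at most $\frac2{2-\ln2}(1+6/J)$. Take $J=\lfloor(L/5)^{1/3}\rfloor$, or list only $\kappa$ if $L<5$. □

## 5. Discussion

**Randomization.** A random vote has expected error at most $t$ under every metric [14], but drawing one takes about $\log_2n$ random bits. A rule that uses $b$ bits is a $2^b$-lottery, so Theorem 4 applies to it. Together with Theorems 1 and 2, this shows that the number of bits necessary and sufficient for expected error $(1+\varepsilon)t$ is $\log_2(1/\varepsilon)+O(1)$ under the footrule distance, and $(2+o(1))\log_2(1/\varepsilon)$ under the Kendall tau distance. Under the Cayley distance, no fixed number of bits improves on the factor $2$.

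**Summaries of a profile.** Suppose a lottery satisfies $d(w,\tau)\le c\,d(\pi,\tau)$ for all $\tau$, as a normalized strong coreset does. Its support is then a list with ratio $c$. So Kendall tau coresets with $c=1+\varepsilon$ need $\widetilde\Omega(\varepsilon^{-2})$ rankings, even with arbitrary weights and rankings from outside the profile. Coresets of size independent of $m$ and $n$ do not exist for the Cayley distance when $c<2$, or for maximum displacement when $c<2/(2-\ln2)$.

**Remaining gaps.** The Kendall tau bounds on $R_L-1$ differ by a factor $O(\log^3L)$. For maximum displacement we determine the limit but not the rate of convergence, and we do not claim that the list can be computed efficiently. Finally, our Cayley and maximum displacement constructions use very many alternatives. It remains open how fast $L$ must grow with $m$ to overcome these two barriers.

## References

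[1] G. Benadè, A. Kahng, A.D. Procaccia, Making right decisions based on wrong opinions, in: Proceedings of the 18th ACM Conference on Economics and Computation, EC, 2017.

[2] E. Budish, Y.-K. Che, F. Kojima, P. Milgrom, Designing random allocation mechanisms: theory and applications, Am. Econ. Rev. 103 (2) (2013) 585–623.

[3] Z. Cai, D.D. Gao, P. Ramakrishnan, K. Wang, Distortion of metric voting with bounded randomness, arXiv:2602.08871, 2026.

[4] A. Carmel, R. Krauthgamer, Stable coresets: unleashing the power of uniform sampling, in: International Conference on Learning Representations, ICLR, 2026, arXiv:2509.22189.

[5] A. Carmel, R. Krauthgamer, Coresets for $k$-means: when does uniform sampling suffice?, arXiv:2610.31491, 2026.

[6] V. Guruswami, List Decoding of Error-Correcting Codes, Springer, 2005.

[7] J. Jia, B. Peng, Robust lottery compression for metric voting: a transfer principle for bounded randomness, arXiv:2608.26854, 2026.

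[8] A.N. Maksimenko, Boolean quadric polytopes are faces of linear ordering polytopes, arXiv:1704.06170, 2017.

[9] D.C. McGarvey, A theorem on the construction of voting paradoxes, Econometrica 21 (4) (1953) 608–610.

[10] V. Mirrokni, R. Paes Leme, A. Vladu, S.C. Wong, Tight bounds for approximate Carathéodory and beyond, arXiv:1512.08602, 2015.

[11] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[12] M. Otto, Highly acyclic groups, hypergraph covers, and the guarded fragment, J. ACM 59 (1) (2012).

[13] A.D. Procaccia, S.J. Reddi, N. Shah, A maximum likelihood approach for selecting sets of alternatives, in: Proceedings of the 28th Conference on Uncertainty in Artificial Intelligence, UAI, 2012, pp. 695–704.

[14] A.D. Procaccia, N. Shah, Y. Zick, Voting rules as error-correcting codes, Artif. Intell. 231 (2016) 1–16.

[15] C. Sohler, D.P. Woodruff, Strong coresets for $k$-median and subspace approximation: goodbye dimension, in: Proceedings of the 59th Symposium on Foundations of Computer Science, FOCS, 2018.

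[16] J.S. Vitter, Random sampling with a reservoir, ACM Trans. Math. Softw. 11 (1) (1985) 37–57.

[17] H.P. Young, Condorcet's theory of voting, Am. Polit. Sci. Rev. 82 (4) (1988) 1231–1244.
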